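# Proximal-Gradient Variational Inference with a Fixed Batch Size: Sharp Rates for General Divergence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal-gradient method of Khan et al. (2016) for stochastic variational inference allows divergence functions that are not Bregman divergences. Its convergence bound contains a variance term that does not decrease with the number of iterations, and whether a fixed batch size can give arbitrary accuracy was left open. Later work removed this term for Bregman divergences. We show that the general answer depends on a modulus $\omega$, which measures how far the divergence is from satisfying the three-point identity. For Lipschitz objectives and $\omega(r)=O(r^\nu)$, the unmodified method with one sample per iteration converges at the optimal rate $t^{-1/2}$ if $\nu>1/2$. This covers the KL and symmetric KL divergences on compact parameter sets. For $\nu=1/2$ we obtain the same rate up to a logarithm. For $\nu<1/2$ the rate is $t^{-2\nu/(1+2\nu)}$, and we prove a matching lower bound for every bounded step-size rule. Under the original assumptions alone, the method can stay away from stationarity forever.

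## 1 INTRODUCTION

Stochastic methods for variational inference often measure the length of a step by a divergence between distributions. Khan et al. (2016) brought several such methods into one framework, proximal-gradient stochastic variational inference (PG-SVI). Their analysis asks only that the divergence grow at least quadratically along rays. After $t$ iterations with batch size $M$, it bounds a squared stationarity measure by $O(1/t+1/M)$. They posed convergence with fixed $M$ as an open problem.

The problem has since been solved for the Euclidean distance (Davis and Drusvyatskiy, 2019) and for general Bregman divergences (Fatkhullin and He, 2024). These proofs telescope the three-point identity. That identity fails for the divergences that motivated PG-SVI, such as the KL divergence in natural parameters or in the mean and covariance of a Gaussian.

Our first contribution is a fixed-batch convergence theorem that does not need the identity. It applies to the original iteration with a non-convex objective, a non-smooth convex term, constraints, and noise of bounded variance. For Bregman divergences it recovers the rate of Fatkhullin and He. For Lipschitz objectives it gives the same rate for all sufficiently regular divergences.

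Our second contribution is a lower bound that identifies how much regularity is needed. Uniformly continuous dependence of the geometry on the current point suffices for convergence, while a jump can prevent it. The threshold for the optimal rate is the Hölder exponent $1/2$, and below this threshold our upper and lower bounds agree up to a constant.

## 2 VARIATIONAL INFERENCE WITH PROXIMAL STEPS

Let $q(\cdot|\lambda)$ be a variational family whose parameter lies in a convex set $\mathcal S$. Write the negative evidence lower bound as $F=f+h$, where $f$ collects the non-conjugate terms and $h$ is convex. Given an estimate $g_k$ of $\nabla f(\lambda_k)$, PG-SVI computes

$$
\lambda_{k+1}\in\operatorname*{argmin}_{\lambda\in\mathcal S}\Big\{\langle g_k,\lambda\rangle+h(\lambda)+\frac1\beta\,\mathbb D(\lambda\|\lambda_k)\Big\}. \tag{1}
$$

Throughout, $C_0=F(\lambda_0)-\inf_{\mathcal S}F$ is finite, and $R$ is uniform on $\{0,\dots,t-1\}$ and independent of the iterates.

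**Large-Batch Analyses:** Ghadimi et al. (2016) analyzed (1) for Bregman divergences, and Khan et al. (2016, Proposition 3) extended their argument to general $\mathbb D$. Both bounds contain a fixed multiple of the variance of $g_k$. They therefore require the batch size to grow as the target error shrinks.

**Mirror Descent with Small Batches:** Davis and Drusvyatskiy (2019) removed this requirement in the Euclidean case by comparing the iterates with a proximal point. Bregman versions were given by Davis et al. (2018), Zhang and He (2018), and Jiang et al. (2026). The result closest to ours is Theorem 4.3 of Fatkhullin and He (2024). It gives the rate $O(t^{-1/2})$ for the forward-backward envelope, assuming a strongly convex kernel, relative smoothness and bounded variance. The exponent $1/2$ is optimal already for unconstrained Euclidean problems (Arjevani et al., 2023).

**Natural-Gradient Methods:** Wu and Gardner (2024), Sun et al. (2025), and Guilmeau et al. (2026) study stochastic natural gradients through the expectation parameters of an exponential family. In those coordinates the KL divergence is a Bregman divergence. Linearizing $f$ in other coordinates gives a different iteration, to which this reduction does not apply.

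**Modified Iterations:** Large batches can also be avoided by changing the algorithm. Gao et al. (2024) add momentum to the Euclidean proximal step, and Alacaoglu et al. (2020) analyze an adaptive method whose metric changes monotonically. We study (1) without modification.

## 3 SETTING AND ASSUMPTIONS

We work in a finite-dimensional space with any norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The functions $f$ and $\mathbb D(\cdot\|u)$ are continuously differentiable near $\mathcal S$. All functions are measurable, and the minimizers in (1) are assumed to exist and to be chosen measurably. We write

$$\Gamma(v,u)=\nabla_v\mathbb D(v\|u).$$

Assumptions A1–A6 follow the numbering of Khan et al. Assumptions A7 and A8 are new.

### 3.1 SPLITTING

- **(A1)** For all $u,v\in\mathcal S$, $\;|f(v)-f(u)-\langle\nabla f(u),v-u\rangle|\le\ell\,\mathbb D(v\|u)$.
- **(A2)** The function $h$ is finite and convex on $\mathcal S$.

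By (2) below, an $L$-Lipschitz gradient gives A1 with $\ell=L/\alpha$. Thus A1 is weaker than the original smoothness assumption.

### 3.2 STOCHASTIC GRADIENTS

Let $\mathcal F_k$ be the history before $g_k$ is drawn, and let $\xi_k=g_k-\nabla f(\lambda_k)$.

- **(A3)** $\mathbb E[\xi_k\mid\mathcal F_k]=0$.
- **(A4)** $\mathbb E[\|\xi_k\|_*^2\mid\mathcal F_k]\le\sigma^2$.

Here $\sigma^2$ refers to the whole batch. In the Euclidean norm it is the single-sample variance divided by $M$. All our results allow $M=1$.

### 3.3 DIVERGENCE FUNCTIONS

- **(A5)** $\mathbb D(u\|u)=0$, and $\mathbb D(v\|u)>0$ for $v\ne u$.
- **(A6)** There is $\alpha>0$ with $\langle\Gamma(v,u),v-u\rangle\ge\alpha\|v-u\|^2$ for all $u,v\in\mathcal S$.

We use A6 on all of $\mathcal S$, whereas Khan et al. state it along the iterates. Integrating it over a segment gives

$$\mathbb D(v\|u)\ge\tfrac\alpha2\|v-u\|^2. \tag{2}$$

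A *modulus* is a bounded, non-decreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It may jump at zero.

- **(A7)** There is a modulus $\omega$ such that, for all $u,v,w\in\mathcal S$,
$$\|\Gamma(w,u)-\Gamma(w,v)-\Gamma(v,u)\|_*\le\omega(\|v-u\|)\,\|w-v\|.$$
- **(A8)** Either $\omega\equiv0$, or $F$ is $H$-Lipschitz on $\mathcal S$ for some $H>0$.

We call the vector on the left of A7 the *defect*, and we set

$$\kappa=1+5\sup_r\omega(r)/\alpha .$$

The function $\mathbb D(\cdot\|u)$ need not be convex.

### 3.4 MEASURING STATIONARITY

Proposition 3 of Khan et al. bounds the noisy step $(\lambda_k-\lambda_{k+1})/\beta$. For plain SGD this step equals $g_k$, so it does not tend to zero. The fixed-batch question must therefore be posed for the exact gradient at the current iterate.

Fix $\rho>0$. Let $u^+$ be the result of applying (1) at $u$ with the exact gradient and step-size $1/(2\rho)$. Define

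$$
\begin{aligned}
G_\rho(u)&=2\rho\,(u-u^+),\\
\Phi_u(v)&=\langle\nabla f(u),u-v\rangle+h(u)-h(v),\\
\mathcal E_\rho(u)&=2\rho\,\sup_{v\in\mathcal S}\{\Phi_u(v)-\rho\,\mathbb D(v\|u)\}.
\end{aligned}
$$

For $\rho=L/(2\alpha)$, the vector $G_\rho$ is the quantity in the deterministic Proposition 1 of Khan et al. The function $\mathcal E_\rho$ is the forward-backward envelope used by Fatkhullin and He. For unconstrained gradient descent with $h=0$, it equals $\|\nabla f\|^2$.

Lemma 1 in the appendix shows that

$$\|G_\rho(u)\|^2\le\tfrac2\alpha\,\mathcal E_\rho(u),$$

so it is enough to bound $\mathcal E_\rho$. If $\mathbb D(v\|u)\le\frac\Lambda2\|v-u\|^2$, the same lemma transfers a bound for one $\rho$ to every smaller $\rho$, at the cost of a factor $\Lambda/\alpha$.

## 4 SPECIAL CASES

**Bregman Divergences:** Here $\Gamma(v,u)=\nabla\psi(v)-\nabla\psi(u)$ for a kernel $\psi$. The defect vanishes, so $\omega\equiv0$ and A8 imposes no condition.

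**KL Divergence in Natural Parameters:** Consider a minimal exponential family with log-partition function $A$. Let $\mathcal S$ be a compact convex subset of the interior of its natural-parameter space. The divergence $\mathrm{KL}(q(\cdot|v)\,\|\,q(\cdot|u))$ has $\Gamma(v,u)=\nabla^2A(v)(v-u)$, so A6 holds and the defect is

$$[\nabla^2A(w)-\nabla^2A(v)](v-u).$$

If $K$ is a Lipschitz constant of $\nabla^2A$ on $\mathcal S$, then A7 holds with $\omega(r)=K\min\{r,\operatorname{diam}\mathcal S\}$. The symmetric KL divergence adds a Bregman divergence to this one, and hence has the same defect.

**Gaussian KL Divergence in Mean and Covariance:** Let $\lambda=(\mu,V)$ with $aI\preceq V\preceq bI$ and $a>0$, and use the Euclidean and Frobenius norms. Then

$$\Gamma\big((\mu',V'),(\mu,V)\big)=\Big(V^{-1}(\mu'-\mu),\ \tfrac12(V^{-1}-V'^{-1})\Big).$$

The defect is $\big((V_u^{-1}-V_v^{-1})(\mu_w-\mu_v),\,0\big)$. We may take $\alpha=\min\{1/b,1/(2b^2)\}$ and $\omega(r)=\min\{r/a^2,1/a\}$.

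Suppose also that the prior is a non-degenerate Gaussian and the log-likelihood grows at most polynomially. Then $f$ and $h$ are smooth, and the score-function estimator has locally bounded variance. Hence A1–A8 hold on every compact convex set of such parameters. This covers the logistic Gaussian process classifier and the correlated topic model considered by Khan et al.

**Variable Metrics:** For $\mathbb D(v\|u)=\frac12(v-u)^\top W(u)(v-u)$, the defect is $[W(u)-W(v)](w-v)$. Any modulus of continuity of $W$ can serve as $\omega$. Taking $W$ to be the Fisher matrix gives the proximal natural-gradient step in an arbitrary parameterization.

More generally, suppose $\Gamma(u,u)=0$ and $\nabla_w^2\mathbb D(w\|u)$ has modulus $\omega$ as a function of $u$, uniformly in $w$. Integrating along the segment from $v$ to $w$ then gives A7.

## 5 CONVERGENCE WITH A FIXED BATCH SIZE

We begin with a linear modulus, which covers the KL examples above. We then treat an arbitrary modulus and give the lower bound. All proofs are in the appendix.

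### 5.1 SMOOTH DIVERGENCES

**Proposition 1.** *Assume A1–A8 with $\omega(r)\le Kr$. Let $\rho\ge\max\{48\ell,\ 288K(H+\sigma)/\alpha^2\}$, where the second entry is omitted if $K=0$. If $6/t\le\rho\beta\le1$, then*

$$\mathbb E\,\mathcal E_\rho(\lambda_R)\le\frac{72C_0}{\beta t}+\frac{60\kappa\rho\beta\sigma^2}{\alpha}.$$

*In particular, if $C_0,\sigma>0$ and $t$ is large enough, the step-size $\beta=\sqrt{\alpha C_0/(\kappa\rho\sigma^2t)}$ gives*

$$\frac\alpha2\,\mathbb E\|G_\rho(\lambda_R)\|^2\le\mathbb E\,\mathcal E_\rho(\lambda_R)\le132\sqrt{\frac{\kappa\rho C_0\sigma^2}{\alpha t}}.$$

The variance is now multiplied by the step-size, so any accuracy can be reached with $M=1$. For a Bregman divergence we can take $K=0$, $\kappa=1$ and $\rho=48\ell$. This gives the rate of Fatkhullin and He, with larger numerical constants and no Lipschitz condition on $F$.

### 5.2 GENERAL DIVERGENCES

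Define

$$
s=\frac{\beta(H+\sigma)}\alpha,\qquad
\mathcal J=\{j\in\mathbb Z_{\ge0}:2^j\rho\beta<12\},\qquad
\bar\omega=\frac1\alpha\sum_{j\in\mathcal J}2^{-j/2}\,\omega(2^js).
$$

When $\omega\equiv0$, all terms involving $s$ are read as zero.

**Theorem 1.** *Assume A1–A8. Suppose that $\rho\ge48\ell$, that $6/t\le\rho\beta\le1$, and that*

$$\sum_{j\in\mathcal J}\omega(2^js)\le\frac\alpha{12}. \tag{3}$$

*Then the iterates of (1) satisfy*

$$\mathbb E\,\mathcal E_\rho(\lambda_R)\le\frac{72C_0}{\beta t}+\frac{\kappa\sigma^2}{\alpha}\Big(8\rho\beta+3\cdot10^4\,\bar\omega^2\Big). \tag{4}$$

The last term is the cost of the missing three-point identity. The proof merges about $1/(\rho\beta)$ consecutive steps into one long step by repeatedly joining pairs. Over $2^j$ steps the path has length of order at most $2^js$, but the displacement caused by noise grows only like $2^{j/2}$. This cancellation produces the weights $2^{-j/2}$ in $\bar\omega$.

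**Proposition 2.** *Assume A1–A8.*

*(a) Suppose $\omega(r)\le Kr^\nu$ with $0<\nu\le1$. Fix $\rho>0$ with $\rho\ge48\ell$ and*

$$K\Big(\frac{12(H+\sigma)}{\alpha\rho}\Big)^{\nu}\le\frac{(1-2^{-\nu})\,\alpha}{12}.$$

*Then the following bounds hold as $t\to\infty$.*

| Exponent | Step-size $\beta$ | $\mathbb E\,\mathcal E_\rho(\lambda_R)$ |
|---|---|---|
| $\nu>1/2$ | $t^{-1/2}$ | $O(t^{-1/2})$ |
| $\nu=1/2$ | $t^{-1/2}/\log t$ | $O(t^{-1/2}\log t)$ |
| $\nu<1/2$ | $t^{-1/(1+2\nu)}$ | $O(t^{-2\nu/(1+2\nu)})$ |

*(b) Suppose $\omega(0+)=0$ and $\mathbb D(v\|u)\le\frac\Lambda2\|v-u\|^2$ on $\mathcal S$. If $\beta=\beta(t)\to0$ and $t\beta\to\infty$, then $\mathbb E\,\mathcal E_{\rho_0}(\lambda_R)\to0$ for every $\rho_0>0$.*

### 5.3 LOWER BOUND

The next result shows that the slower rates belong to the algorithm itself. It allows adaptive step-sizes. It also holds for all iterates at once, so no rule for selecting the output iterate can avoid it.

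**Theorem 2.** *Fix $\alpha,\sigma,C_0,\rho,\bar\beta>0$ and a modulus $\omega\not\equiv0$ with $\omega\le\alpha$. Let $0<\varepsilon\le\sqrt{\alpha\rho C_0}$ be such that*

$$r_\varepsilon=\sup\{r\ge0:\ \omega(r)<144\,\alpha\varepsilon/\sigma\}$$

*is finite, and put $c=\omega(\bar\beta\sigma/\alpha)/(72\bar\beta\sigma)$. There is a one-dimensional problem satisfying A1–A8, with linear $f$, $h=0$, $H=\varepsilon$, initial gap $C_0$ and $\mathbb D(v\|u)\le\alpha|v-u|^2$, that has the following property.*

*For any $\mathcal F_k$-measurable step-sizes $\beta_k\in(0,\bar\beta]$, with probability at least $1-e^{-cC_0/(4\varepsilon)}$,*

$$\mathcal E_\rho(\lambda_k)\ge\frac{\varepsilon^2}{2\alpha}\quad\text{and}\quad|G_\rho(\lambda_k)|\ge\frac\varepsilon{2\alpha}\qquad\text{for all }k\le\frac{C_0\sigma}{4\varepsilon^2r_\varepsilon}.$$

*If $r_\varepsilon=0$, this holds for all $k\ge0$.*

**Discontinuous Moduli:** Take $\omega(r)=\alpha$ for $r>0$, $\varepsilon=\sigma/144$, and $C_0\ge\varepsilon^2/(\alpha\rho)$. Then $r_\varepsilon=0$, and with positive probability the error stays above a constant multiple of $\sigma^2/\alpha$ forever. This problem satisfies all six original assumptions, so those assumptions alone do not give fixed-batch convergence. The same happens for small $\varepsilon$ whenever $\omega(0+)>0$. Hence the condition on $\omega$ in Proposition 2(b) cannot be weakened.

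**Hölder Moduli:** Take $\omega(r)=\min\{Kr^\nu,\alpha\}$. With probability tending to one as $\varepsilon\to0$, reaching $\mathcal E_\rho<\varepsilon^2/(2\alpha)$ requires more than

$$\frac{C_0\sigma}{4\varepsilon^2}\Big(\frac{K\sigma}{144\,\alpha\varepsilon}\Big)^{1/\nu} \tag{5}$$

iterations. Conversely, let $\nu<1/2$ and $H\le\sigma$, and choose $\beta\sigma/\alpha$ to be a small multiple of $(\alpha\varepsilon/(K\sigma))^{1/\nu}$. Then $\bar\omega$ is at most a small multiple of $\varepsilon/\sigma$, and $\rho\beta=o(\varepsilon^2)$. For small $\varepsilon$, the bound (4) therefore matches (5) up to a factor depending only on $\nu$. In particular, the last row of the table is sharp.

## 6 DISCUSSION

We have determined when PG-SVI converges with a fixed batch size, in terms of the three-point defect of its divergence. For the KL-type divergences used in variational inference, restricted to compact parameter sets, one sample per iteration gives the same rate as SGD. Rougher divergences can turn unbiased gradient noise into a drift, which slows the method or stops it. Nothing in the proofs is specific to variational inference.

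Some questions remain. At $\nu=1/2$ our upper and lower bounds on the rate differ by a factor $\log t$. For non-Bregman divergences we assume that $F$ is Lipschitz, and we have not determined whether this is necessary. Our upper bounds also use a constant step-size tuned to the horizon, and we have not optimized the numerical constants.

## References

- Alacaoglu, A., Malitsky, Y., and Cevher, V. (2020). Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29.
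- Davis, D., Drusvyatskiy, D., and MacPhee, K. (2018). Stochastic model-based minimization under high-order growth. arXiv:1807.00255.
- Fatkhullin, I. and He, N. (2024). Taming nonconvex stochastic mirror descent with general Bregman divergence. *AISTATS*.
- Feyel, D. and de La Pradelle, A. (2006). Curvilinear integrals along enriched paths. *Electronic Journal of Probability*, 11.
- Gao, Y., Rodomanov, A., and Stich, S. (2024). Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967.
- Ghadimi, S., Lan, G., and Zhang, H. (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155.
- Gubinelli, M. (2004). Controlling rough paths. *Journal of Functional Analysis*, 216.
- Guilmeau, T., Hendrikx, H., and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683.
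- Jiang, C., Bi, J., and Zhang, S. (2026). On nonsmooth and relatively weakly convex minimization. arXiv:2608.28530.
- Khan, M. E., Babanezhad, R., Lin, W., Schmidt, M., and Sugiyama, M. (2016). Faster stochastic variational inference using proximal-gradient methods with general divergence functions. *UAI*. arXiv:1511.00146.
- Koloskova, A., Hendrikx, H., and Stich, S. (2023). Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*.
- Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*.
- Sun, F., Fatkhullin, I., and He, N. (2025). Natural gradient VI: guarantees for non-conjugate models. *NeurIPS*.
- Wu, K. and Gardner, J. (2024). Understanding stochastic natural gradient variational inference. arXiv:2406.01870.
- Zhang, S. and He, N. (2018). On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781.

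---

## A Preliminary Lemmas

We repeatedly use the optimality condition of (1). Move from $\lambda_{k+1}$ a fraction $\theta$ of the way towards $z\in\mathcal S$, use convexity of $h$, and let $\theta\downarrow0$. This gives

$$\beta\big[\langle g_k,\lambda_{k+1}-z\rangle+h(\lambda_{k+1})-h(z)\big]\le\langle\Gamma(\lambda_{k+1},\lambda_k),z-\lambda_{k+1}\rangle. \tag{6}$$

Part (a) of the first lemma is the analogue of Lemma 4.2 of Fatkhullin and He (2024).

**Lemma 1.**

*(a) $\|G_\rho(u)\|^2\le2\mathcal E_\rho(u)/\alpha$.*

*(b) If $\mathbb D(v\|u)\le\frac\Lambda2\|v-u\|^2$ on $\mathcal S$ with $\Lambda\ge\alpha$, then $\mathcal E_{\rho_0}\le(\Lambda/\alpha)\,\mathcal E_\rho$ for $0<\rho_0\le\rho$.*

*(c) If $F$ is $H$-Lipschitz on $\mathcal S$, then $\Phi_u(v)\le H\|v-u\|$.*

*Proof.* (a) Let $P=\Phi_u(u^+)$. Minimality of $u^+$ gives $P\ge2\rho\,\mathbb D(u^+\|u)$. Condition (6) with $z=u$, together with A6, gives $P\ge2\rho\alpha\|u^+-u\|^2$. Hence

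$$\mathcal E_\rho(u)\ge2\rho\big(P-\rho\,\mathbb D(u^+\|u)\big)\ge\rho P\ge\tfrac\alpha2\|G_\rho(u)\|^2.$$

(b) Put $\theta=\alpha\rho_0/(\Lambda\rho)\le1$ and $v_\theta=u+\theta(v-u)$. The function $\Phi_u$ is concave and vanishes at $u$. Using (2),

$$\Phi_u(v_\theta)-\rho\,\mathbb D(v_\theta\|u)\ge\theta\Big[\Phi_u(v)-\tfrac{\rho_0\alpha}2\|v-u\|^2\Big]\ge\theta\big[\Phi_u(v)-\rho_0\,\mathbb D(v\|u)\big].$$

Multiply by $2\rho$ and take the supremum over $v$.

(c) For $\theta\in(0,1]$ and $v_\theta$ as above,

$$-H\theta\|v-u\|\le F(v_\theta)-F(u)\le f(v_\theta)-f(u)+\theta\,[h(v)-h(u)].$$

Divide by $\theta$ and let $\theta\downarrow0$. ∎

Define

$$T_z(u,v)=\mathbb D(v\|u)+\langle\Gamma(v,u),z-v\rangle .$$

For a Bregman divergence this equals $\mathbb D(z\|u)-\mathbb D(z\|v)$. Taking $u=v=w$ in A7 gives $\Gamma(u,u)=0$, so $T_z(u,u)=0$.

**Lemma 2.** *For all $u,v,w,z\in\mathcal S$,*

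$$T_z(u,v)\le\mathbb D(z\|u)-\mathbb D(z\|v)+\tfrac12\,\omega(\|v-u\|)\,\|z-v\|^2, \tag{7}$$

$$T_z(u,v)+T_z(v,w)\le T_z(u,w)+\omega(\|v-u\|)\,\|w-v\|\Big(\tfrac12\|z-v\|+\tfrac32\|z-w\|\Big). \tag{8}$$

*Proof.* Put $v_\theta=v+\theta(w-v)$. By the fundamental theorem of calculus and A7,

$$
\begin{aligned}
\Theta&:=T_w(u,v)+\mathbb D(w\|v)-\mathbb D(w\|u)\\
&=\int_0^1\langle\Gamma(v,u)+\Gamma(v_\theta,v)-\Gamma(v_\theta,u),\,w-v\rangle\,d\theta
\le\tfrac12\,\omega(\|v-u\|)\,\|w-v\|^2.
\end{aligned}
$$

Taking $w=z$ proves (7). Expanding the definitions gives

$$T_z(u,v)+T_z(v,w)-T_z(u,w)=\Theta+\langle\Gamma(v,u)+\Gamma(w,v)-\Gamma(w,u),\,z-w\rangle .$$

Now (8) follows from A7 and $\|w-v\|\le\|z-v\|+\|z-w\|$. ∎

**Lemma 3.** *Let $\beta\ell\le1/2$. For every $z\in\mathcal S$,*

$$\beta[F(\lambda_{k+1})-F(z)]\le T_z(\lambda_k,\lambda_{k+1})+\beta\ell\,\mathbb D(z\|\lambda_k)+\beta\langle\xi_k,z-\lambda_k\rangle+\frac{\beta^2}\alpha\|\xi_k\|_*^2. \tag{9}$$

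*Each $F(\lambda_k)$ is integrable and each $\lambda_k$ is square integrable. If $F$ is $H$-Lipschitz, then*

$$\|\lambda_{k+1}-\lambda_k\|\le\beta(H+\|\xi_k\|_*)/\alpha. \tag{10}$$

*Proof.* Write $\Delta=\lambda_{k+1}-\lambda_k$ and $D_k=\mathbb D(\lambda_{k+1}\|\lambda_k)$. Two applications of A1 give

$$f(\lambda_{k+1})-f(z)\le\langle\nabla f(\lambda_k),\lambda_{k+1}-z\rangle+\ell D_k+\ell\,\mathbb D(z\|\lambda_k).$$

Combining this with (6) gives (9) with its last term replaced by $-\beta\langle\xi_k,\Delta\rangle-(1-\beta\ell)D_k$. By (2), this expression is at most

$$\beta\|\xi_k\|_*\|\Delta\|-\tfrac\alpha4\|\Delta\|^2\le\beta^2\|\xi_k\|_*^2/\alpha,$$

which proves (9).

Next, compare the objective of (1) at $\lambda_{k+1}$ and at $\lambda_k$. With A1 and (2), this gives

$$\beta[F(\lambda_{k+1})-F(\lambda_k)]+\tfrac\alpha4\|\Delta\|^2\le\beta\|\xi_k\|_*\|\Delta\|\le\tfrac\alpha8\|\Delta\|^2+\tfrac{2\beta^2}{\alpha}\|\xi_k\|_*^2.$$

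Since $F$ is bounded below, the integrability claims follow by induction.

Finally, take $z=\lambda_k$ in (6). Assumption A6 and Lemma 1(c) give

$$\alpha\|\Delta\|^2\le\beta\,[\Phi_{\lambda_k}(\lambda_{k+1})-\langle\xi_k,\Delta\rangle]\le\beta(H+\|\xi_k\|_*)\|\Delta\|,$$

which is (10). ∎

## B Proof of Theorem 1

We borrow three devices. Dyadic merging comes from the proof of the sewing lemma (Gubinelli, 2004; Feyel and de La Pradelle, 2006). Comparison with an earlier iterate is used by Shamir and Zhang (2013). Comparison with a proximal point is used by Davis and Drusvyatskiy (2019) and Fatkhullin and He (2024).

The difficulty here is that the merging error depends on how far the iterates move at every time scale, and these displacements depend in turn on the merging error. We average over all starting times to obtain a closed inequality for both.

### B.1 Notation and Displacements

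Let $n=2^J$ be the power of two with $3\le n\rho\beta<6$. Then

$$\mathcal J=\{0,\dots,J+1\},\qquad n\le t,\qquad n\beta\ell\le1/8.$$

Put $\omega_j=\omega(2^js)/\alpha$ and $\tau=\beta\sigma/\alpha$. Condition (3) reads $\sum_{j=0}^{J+1}\omega_j\le1/12$.

For the analysis only, run the method for $N=2t$ steps. Extend the sequence by $\lambda_k=\lambda_0$ for $k<0$ and $\lambda_k=\lambda_N$ for $k>N$, and extend the filtration in the same way. Call step $k$ *active* if $0\le k<N$.

For a family of random variables $Y=(Y_a)_{a\in\mathbb Z}$, define

$$[Y]=\Big(\frac1N\sum_{a\in\mathbb Z}\mathbb E\,Y_a^2\Big)^{1/2}.$$

This is an $L^2$ norm, and it is invariant under shifts of the index $a$. Set

$$
d_{a,m}=\|\lambda_{a+m}-\lambda_a\|,\qquad
\delta_p=\max_{1\le m\le p}[d_{\cdot,m}],\qquad
B=\sum_{j=0}^{J-1}\omega_j\big(2^{-j}\delta_{2^j}+2^{-j/2}\tau\big).
$$

These quantities are finite by Lemma 3.

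The next lemma is needed only when $\omega\not\equiv0$. Define

$$X_{a,m}=\frac\beta\alpha\,\Bigg|\sum_{\substack{a\le k<a+m\\ k\text{ active}}}\Big(\|\xi_k\|_*-\mathbb E\big[\|\xi_k\|_*\mid\mathcal F_k\big]\Big)\Bigg|.$$

**Lemma 4.** *We have $d_{a,m}\le ms+X_{a,m}$ and $[X_{\cdot,m}]\le\tau\sqrt m$. For $1\le q\le p$,*

$$\big[\omega(d_{\cdot,p})\,d_{\cdot+p,q}\big]\le\omega(ps)\,(\delta_p+\tau\sqrt p). \tag{11}$$

*Proof.* The first claim follows from (10) and $\mathbb E[\|\xi_k\|_*\mid\mathcal F_k]\le\sigma$. The summands in $X_{a,m}$ are martingale differences with variance at most $\sigma^2$. Each active step belongs to exactly $m$ windows of length $m$, which gives the second claim.

By monotonicity and concavity,

$$\omega(d_{a,p})\le\omega(ps)\Big(1+\frac{X_{a,p}}{ps}\Big).$$

By (10) and the conditional Minkowski inequality, $\mathbb E[d_{a+p,q}^2\mid\mathcal F_{a+p}]\le(ps)^2$. Since $X_{a,p}$ is $\mathcal F_{a+p}$-measurable,

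$$[X_{\cdot,p}\,d_{\cdot+p,q}]\le ps\,[X_{\cdot,p}]\le ps\,\tau\sqrt p.$$

The triangle inequality and shift invariance now give (11). ∎

### B.2 An Inequality for Blocks of Steps

Call a family $(z_a)_{a\in\mathbb Z}$ of random points in $\mathcal S$ *admissible* if the following hold:

1. $z_a$ is $\mathcal F_a$-measurable, and $z_a=\lambda_a$ unless $0\le a<t$.
2. $F(z_a)\le F(\lambda_a)$, and $\mathbb E\,\mathbb D(z_a\|\lambda_a)<\infty$.
3. If $\omega\not\equiv0$, then $\|z_a-\lambda_a\|\le ns$.

For such a family, put

$$
U_m=\frac1N\sum_a\mathbb E\,\mathbb D(z_a\|\lambda_{a+m}),\qquad
\bar U_m=\max_{0\le i\le m}U_i,\qquad
\Pi=\frac1N\sum_{a=0}^{t-1}\mathbb E[F(\lambda_a)-F(z_a)].
$$

Each sum has finitely many non-zero terms, and $\Pi\ge0$. Finally, let

$$Q_m=m^2\Big(\frac{\beta C_0}N+8\alpha B^2\Big)+\alpha\kappa\tau^2m,$$

which does not depend on the family.

**Lemma 5.** *For every admissible family and $1\le m\le n$,*

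$$\bar U_m\le2U_0+2Q_m\qquad\text{and}\qquad\beta m\,\Pi\le2U_0+2Q_m.$$

*Proof.* Fix $a$, and sum (9) with $z=z_a$ over the active steps $k\in[a,a+m)$. Inactive steps have $T_{z_a}(\lambda_k,\lambda_{k+1})=0$, so the $T$-terms add up to

$$\sum_{i=0}^{m-1}T_{z_a}(\lambda_{a+i},\lambda_{a+i+1}).$$

We merge these terms by deleting interior indices from $\{0,\dots,m\}$. At stage $j=0,\dots,J-1$, put $p=2^j$ and delete every odd multiple $i$ of $p$ with $0<i<m$. There are at most $m/p$ such indices. The neighbours of $i$ at that stage are $i-p$ and $i+q$, where $q=\min\{p,m-i\}$. By (8), deleting $i$ costs at most

$$\omega(d_{a+i-p,p})\,d_{a+i,q}\Big(\tfrac12\|z_a-\lambda_{a+i}\|+\tfrac32\|z_a-\lambda_{a+i+q}\|\Big). \tag{12}$$

Let $E_a$ be the sum of these costs. After the last stage only $T_{z_a}(\lambda_a,\lambda_{a+m})$ remains, and we apply (7) to it. Writing

$$E_a'=\tfrac12\,\omega(d_{a,m})\,\|z_a-\lambda_{a+m}\|^2,$$

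we obtain

$$
\begin{aligned}
&\beta\sum_k[F(\lambda_{k+1})-F(z_a)]+\mathbb D(z_a\|\lambda_{a+m})\\
&\qquad\le\mathbb D(z_a\|\lambda_a)+E_a+E_a'
+\sum_k\Big[\beta\ell\,\mathbb D(z_a\|\lambda_k)+\beta\langle\xi_k,z_a-\lambda_k\rangle+\frac{\beta^2}\alpha\|\xi_k\|_*^2\Big].
\end{aligned} \tag{13}
$$

Both sums run over the active steps of the window.

The modulus is bounded and all distances in (13) are square integrable. Induction on $m$ in (13) therefore shows that every $U_m$ is finite. We now apply $\frac1N\sum_a\mathbb E$ to (13) and bound each part.

*Objective values.* For $0\le a<t$, all $m$ steps of the window are active. The differences $F(\lambda_a)-F(z_a)$ therefore contribute $\beta m\Pi$ to the left side. For the remaining differences, put $i=k+1-a$. Then

$$\sum_a\sum_k[F(\lambda_a)-F(\lambda_{k+1})]=\sum_{i=1}^m\sum_{k=0}^{N-1}[F(\lambda_{k+1-i})-F(\lambda_{k+1})]\le\sum_{i=1}^m iC_0\le m^2C_0.$$

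Indeed, the inner sum telescopes to $i$ copies of $F(\lambda_0)$ minus $i$ other values of $F$. So the averaged left side is at least $\beta m\Pi-\beta m^2C_0/N+U_m$.

*The last sum in (13).* Since $k\ge a$, the vector $z_a-\lambda_k$ is $\mathcal F_k$-measurable, and the inner product has mean zero. The other two terms contribute at most

$$m\beta\ell\,\bar U_m+\alpha\tau^2m\le\tfrac18\bar U_m+\alpha\tau^2m.$$

*The merging error.* Let $\zeta=(2\bar U_m/\alpha)^{1/2}$. By (2), $[\,\|z_\cdot-\lambda_{\cdot+i}\|\,]\le\zeta$ for $0\le i\le m$. By Cauchy–Schwarz and (11), the average of (12) is at most $2\zeta\alpha\omega_j(\delta_p+\tau\sqrt p)$. Summing over all deletions gives

$$\frac1N\sum_a\mathbb E\,E_a\le2\alpha m\zeta B\le\frac{\alpha\zeta^2}8+8\alpha m^2B^2=\tfrac14\bar U_m+8\alpha m^2B^2.$$

*The endpoint error.* If $X_{a,m}\le ns$, then $d_{a,m}\le2ns$, and (2) gives

$$E_a'\le\omega_{J+1}\,\mathbb D(z_a\|\lambda_{a+m})\le\tfrac1{12}\,\mathbb D(z_a\|\lambda_{a+m}).$$

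If $X_{a,m}>ns$, then $\|z_a-\lambda_{a+m}\|\le2ns+X_{a,m}\le3X_{a,m}$, so $E_a'\le\frac92(\sup\omega)X_{a,m}^2$. By Lemma 4,

$$\frac1N\sum_a\mathbb E\,E_a'\le\tfrac1{12}\bar U_m+5(\sup\omega)\,\tau^2m.$$

If $\omega\equiv0$, both errors vanish and Lemma 4 is not used.

Since $\frac18+\frac14+\frac1{12}\le\frac12$, these estimates give

$$\beta m\Pi+U_m\le U_0+\tfrac12\bar U_m+Q_m. \tag{14}$$

Both $\bar U_m$ and $Q_m$ are non-decreasing in $m$. Applying (14) to every $1\le i\le m$ and using $\Pi\ge0$ gives $\bar U_m\le U_0+\frac12\bar U_m+Q_m$. This is the first claim. Substituting it into (14) gives the second. ∎

### B.3 Bounding the Merging Error

Apply Lemma 5 with $z_a=\lambda_a$ for all $a$, so that $U_0=0$. By (2), for $p\le n$,

$$\delta_p^2\le2\bar U_p/\alpha\le4Q_p/\alpha.$$

With $\eta=\sqrt{\beta C_0/(\alpha N)}$, this implies

$$\frac{\delta_p}p\le2\eta+6B+\frac{2\sqrt\kappa\,\tau}{\sqrt p}.$$

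Insert this in the definition of $B$. Using (3) and $\kappa\ge1$,

$$B\le\frac{2\eta+6B}{12}+3\sqrt\kappa\,\tau\bar\omega .$$

Since $B$ is finite, $B\le\eta/3+6\sqrt\kappa\,\tau\bar\omega$. Hence $8B^2\le2\eta^2+576\kappa\tau^2\bar\omega^2$, and

$$Q_n\le n^2\Big(\frac{3\beta C_0}N+576\,\alpha\kappa\tau^2\bar\omega^2\Big)+\alpha\kappa\tau^2n. \tag{15}$$

### B.4 Bounding the Stationarity Measure

Write $\varphi_u(v)=\Phi_u(v)-\rho\,\mathbb D(v\|u)$. Let $v_1,v_2,\dots$ be dense in the relative interior of $\mathcal S$. The convex function $h$ is continuous on the relative interior and upper semicontinuous along segments. Therefore $\sup_i\varphi_u(v_i)=\sup_{\mathcal S}\varphi_u$ for every $u$.

Fix $i$. For $0\le a<t$, let $z_a$ be the first maximizer of $\varphi_{\lambda_a}$ in the list $\lambda_a,v_1,\dots,v_i$. For all other $a$, let $z_a=\lambda_a$. Then $\varphi_{\lambda_a}(z_a)\ge0$, and A1 gives

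$$F(\lambda_a)-F(z_a)\ge\varphi_{\lambda_a}(z_a)+(\rho-\ell)\,\mathbb D(z_a\|\lambda_a). \tag{16}$$

The first admissibility condition holds by construction. The second follows from (16), since $F(\lambda_a)$ is integrable and $F$ is bounded below. For the third, combine $\varphi_{\lambda_a}(z_a)\ge0$ with (2) and Lemma 1(c) to get

$$\|z_a-\lambda_a\|\le\frac{2H}{\alpha\rho}\le ns.$$

Lemma 5 and (16) now give

$$\frac{\beta n}N\sum_{a=0}^{t-1}\mathbb E\,\varphi_{\lambda_a}(z_a)+\beta n(\rho-\ell)\,U_0\le2U_0+2Q_n.$$

Since $\beta n(\rho-\ell)\ge3-\frac18>2$, the terms in $U_0$ can be dropped. Let $i\to\infty$ and use monotone convergence. With $N=2t$,

$$\mathbb E\,\mathcal E_\rho(\lambda_R)\le\frac{8\rho\,Q_n}{\beta n}.$$

Substituting (15), $\tau=\beta\sigma/\alpha$ and $n\rho\beta<6$ yields

$$\mathbb E\,\mathcal E_\rho(\lambda_R)\le\frac{72C_0}{\beta t}+\frac{27648\,\kappa\sigma^2\bar\omega^2}\alpha+\frac{8\kappa\rho\beta\sigma^2}\alpha .$$

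This proves Theorem 1. ∎

## C Proof of Propositions 1 and 2

**Proposition 1.** The condition on $\rho$ gives $Ks\le\alpha\rho\beta/288$. Since $\sum_{j\in\mathcal J}2^j\le24/(\rho\beta)$, condition (3) holds. Also,

$$\bar\omega\le\frac{\rho\beta}{288}\sum_{j\in\mathcal J}2^{j/2}\le\frac{\sqrt{12\rho\beta}}{288\,(1-2^{-1/2})},$$

so $3\cdot10^4\,\bar\omega^2\le52\rho\beta$. Substituting in (4) gives the first bound. The stated step-size satisfies $6/t\le\rho\beta\le1$ for large $t$, and with Lemma 1(a) it gives the second. ∎

**Proposition 2(a).** For $j\in\mathcal J$ we have $2^js<12(H+\sigma)/(\alpha\rho)$. Summing a geometric series shows that (3) holds. Moreover,

$$\bar\omega\le\frac{Ks^\nu}\alpha\sum_{j\in\mathcal J}2^{j(\nu-1/2)}.$$

As $\beta\to0$, the right side is $O(\beta^{1/2})$ for $\nu>1/2$, $O(\beta^{1/2}\log(1/\beta))$ for $\nu=1/2$, and $O(\beta^\nu)$ for $\nu<1/2$. The listed step-sizes satisfy $6/t\le\rho\beta\le1$ for large $t$, and substituting them in (4) gives the table.

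**Proposition 2(b).** Fix $\theta\in(0,1]$ and take $\rho=\theta/\beta$. This choice does not affect the iterates. The finite set $\mathcal J$ then depends only on $\theta$, while $s\to0$. For large $t$, all conditions of Theorem 1 hold and $\rho\ge\rho_0$. Also $\bar\omega\to0$. By (4) and Lemma 1(b),

$$\limsup_{t\to\infty}\mathbb E\,\mathcal E_{\rho_0}(\lambda_R)\le\frac{8\Lambda\kappa\sigma^2\theta}{\alpha^2}.$$

Let $\theta\downarrow0$. ∎

## D Proof of Theorem 2

A step that depends non-linearly on an unbiased gradient can be biased, as is known for gradient clipping (Koloskova et al., 2023). We construct a divergence that is stiffer in the descent direction, so that the bias points uphill.

### D.1 The Problem

Take

$$\mathcal S=[0,\infty),\qquad f(\lambda)=\varepsilon\lambda,\qquad h=0,\qquad\lambda_0=C_0/\varepsilon,\qquad g_k=\varepsilon+\sigma Z_k,$$

where the $Z_k$ are independent standard Gaussians. A batch average of Gaussian samples has this form for every $M$.

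Write $x_-=\max\{-x,0\}$, $x_+=\max\{x,0\}$ and $\Omega(r)=\int_0^r\omega$. Define $\mathbb D(v\|u)=\Psi(v-u)$, where

$$\Psi(0)=0,\qquad\Psi'(x)=\alpha x-\Omega(x_-).$$

For $x\ne0$ we have $\Psi''(x)=\alpha+\omega(x_-)\in[\alpha,2\alpha]$. Hence A1–A6 and A8 hold, and $\mathbb D(v\|u)\le\alpha|v-u|^2$.

A modulus is subadditive and non-decreasing, so

$$|\Psi'(x+y)-\Psi'(x)-\Psi'(y)|=\Big|\int_0^y\big[\omega((x+r)_-)-\omega(r_-)\big]\,dr\Big|\le\omega(|x|)\,|y|.$$

With $x=v-u$ and $y=w-v$, this is A7.

### D.2 The Drift of One Step

The iteration is

$$\lambda_{k+1}=\max\{0,\lambda_k+x_k\},\qquad x_k=(\Psi')^{-1}(-\beta_kg_k).$$

In this subsection all expectations are conditional on $\mathcal F_k$. Put $b=\beta_k\sigma/\alpha$ and $\bar b=\bar\beta\sigma/\alpha$. The bounds on $\Psi''$ show that $x_k$ is a $b$-Lipschitz function of $Z_k$, and that

$$(x_k)_-\ge\frac{\beta_k(g_k)_+}{2\alpha}\ge\frac b2\,(Z_k)_+.$$

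The function $\Omega$ is convex and non-decreasing, and $\mathbb E(Z_k)_+=(2\pi)^{-1/2}>1/3$. By Jensen's inequality and then concavity of $\omega$,

$$\mathbb E\,\Omega((x_k)_-)\ge\Omega(b/6)\ge\frac b{12}\,\omega(b/6)\ge\frac{b\,\omega(b)}{72}.$$

Since $\alpha x_k=-\beta_kg_k+\Omega((x_k)_-)$, it follows that

$$\mathbb E\,x_k\ge\frac{b\,\omega(b)}{72\alpha}-\frac{b\varepsilon}\sigma.$$

If $b>r_\varepsilon$, then $b\varepsilon/\sigma\le b\,\omega(b)/(144\alpha)$. Otherwise $b\varepsilon/\sigma\le\varepsilon r_\varepsilon/\sigma$. In both cases,

$$\mathbb E\,x_k\ge\frac{b\,\omega(b)}{144\alpha}-\frac{\varepsilon r_\varepsilon}\sigma\ge\frac{cb^2}2-\frac{\varepsilon r_\varepsilon}\sigma,$$

where the last step uses $\omega(b)/b\ge\omega(\bar b)/\bar b=72\alpha c$.

For a $b$-Lipschitz function $x$ of a standard Gaussian and any real $\theta$, we have $\mathbb E\,e^{\theta(x-\mathbb Ex)}\le e^{\theta^2b^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Taking $\theta=-c$ gives

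$$\mathbb E\big[e^{-cx_k}\mid\mathcal F_k\big]\le e^{c\varepsilon r_\varepsilon/\sigma}. \tag{17}$$

### D.3 The Iterates Stay Non-Stationary

By (17), the process

$$Y_k=\exp\Big(-c\sum_{i<k}x_i-\frac{ck\varepsilon r_\varepsilon}\sigma\Big)$$

is a non-negative supermartingale with $Y_0=1$. By the maximal inequality, $\sup_kY_k<e^{c\lambda_0/4}$ with probability at least $1-e^{-c\lambda_0/4}$.

For $k$ in the range stated in the theorem, $k\varepsilon r_\varepsilon/\sigma\le\lambda_0/4$. On the event above we therefore have $\sum_{i<k}x_i>-\lambda_0/2$. Since $\varepsilon^2\le\alpha\rho C_0$,

$$\lambda_k\ge\lambda_0+\sum_{i<k}x_i>\frac{\lambda_0}2\ge\frac\varepsilon{2\alpha\rho}.$$

Now let $u\ge\varepsilon/(2\alpha\rho)$. The feasible point $v=u-\varepsilon/(2\alpha\rho)$ gives

$$\mathcal E_\rho(u)\ge2\rho\Big(\frac{\varepsilon^2}{2\alpha\rho}-\frac{\varepsilon^2}{4\alpha\rho}\Big)=\frac{\varepsilon^2}{2\alpha}.$$

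The unconstrained exact step from $u$ is $(\Psi')^{-1}(-\varepsilon/(2\rho))$. Its length lies between $\varepsilon/(4\alpha\rho)$ and $\varepsilon/(2\alpha\rho)$, so it is feasible and $|G_\rho(u)|\ge\varepsilon/(2\alpha)$. Taking $u=\lambda_k$ proves Theorem 2. ∎
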